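# A Sharp Threshold at Twice the Margin for Hinge-Loss Approximation Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Approximation Vector Machine (AVM) keeps an online kernel model small by moving each update to a nearby core point. Its published guarantee carries a gap proportional to the cell size, which leaves open how coarse the cells may be. We answer this question for the Hinge loss and the hypersphere coverage built on the fly. Let the data have margin $\mu$ and the cells have radius $\rho$, both in feature space. If $\rho<2\mu$, then AVM with regularization $\lambda$ makes at most

$$\frac{1+2\lambda T}{2\mu^2}\left(1+\exp\frac{\pi\rho}{\sqrt{4\mu^2-\rho^2}}\right)$$

updates, and hence mistakes, in $T$ rounds. Our lower bounds use the Gaussian kernel, small margins and approximation in every round. For fixed $\rho/\mu$ and $\lambda T$, the update bound is asymptotically exact as $\mu\to0$, already in three dimensions. For sufficiently small $\lambda$, it is also asymptotically attained by mistakes on i.i.d. data. At $\rho=2\mu$, AVM can make $2^{\Omega(1/\mu)}$ consecutive mistakes. For each fixed $\rho/\mu>2$, there are high-dimensional distributions on which its error is eventually arbitrarily close to one, almost surely and for every $\lambda>0$, although no cell contains two labels. The last construction also shows that the worst-case objective gap for small cells has order $\rho^2/\lambda$.

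**Keywords:** kernel, online learning, core set, mistake bound, lower bound

## 1. Introduction

An online kernel classifier may have to store every example on which it updates. Le, Nguyen, Nguyen and Phung (2016) proposed the Approximation Vector Machine to stop this growth. It covers the inputs by cells of diameter $\delta$ and stores one core point per cell. The loss is evaluated at the incoming example, but the resulting coefficient is added to the core point. Coarser cells give a smaller model, so one would like to know the coarsest cells with which the method still learns.

The existing analysis asks for very fine cells. It bounds the excess objective by a vanishing term plus a gap of order at least $\rho/\lambda$, where $\rho$ is the cell radius in feature space. On data with margin $\mu$, the optimal objective is at most $\lambda/(2\mu^2)$. The resulting bound on classification error is vacuous unless $\rho=O(\mu^2)$.

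A perceptron argument goes further. Without regularization, the sum of the first $n$ updates has norm at least $\mu n$ and at most $\rho n+\sqrt n$. Hence $n\le(\mu-\rho)^{-2}$ when $\rho<\mu$. The same expression is the separable-case guarantee of the Projectron (Orabona et al., 2009), and it suggests a threshold at $\rho=\mu$.

In this paper, we show that the threshold for AVM is $\rho=2\mu$, and we compute the cost of approaching it. Define

$$\Lambda(\kappa)=1+\exp\frac{\pi\kappa}{\sqrt{4-\kappa^2}},\qquad 0\le\kappa<2 .$$

Approximation multiplies Novikoff's bound $1/\mu^2$ by at most $\Lambda(\rho/\mu)/2$. This factor is about $3.6$ at $\rho=\mu$ and about $7{,}000$ at $\rho=1.9\mu$. For the Gaussian kernel it is exact as $\mu\to0$. The number $\pi$ appears because the worst trajectory is half a turn of a logarithmic spiral, in suitable affine coordinates.

At the threshold, and for small margins, the number of mistakes can be exponential in $1/\mu$. Beyond it, AVM can permanently misclassify nearly all of a high-dimensional distribution. In all these examples every cell contains a single label, so the core points lose no label information. The failure comes from testing at one point and updating at another.

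Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the upper bound, and Section 5 states the lower bounds. The proofs are in the appendices.

## 2. Related Work

*Perceptron Bounds.* Novikoff (1962) proved the bound $1/\mu^2$ for exact updates. Freund and Schapire (1999) extended it to inseparable data by adding a coordinate for each example, a device we borrow in Corollary 2. The closest earlier bound we know for inexact updates is that of Orabona et al. (2009). Their Projectron replaces an example by its projection onto the stored ones, and its guarantee needs a projection error below the margin. Our bound is at most $(\mu-\rho)^{-2}$ when $\lambda=0$ and $\rho<\mu$, and it covers twice that range. It exploits the fact that a core point is itself an example and so satisfies the margin condition.

*Quantized and Mismatched Updates.* Chen et al. (2012) used nearest-centre updates with the squared loss. Lorenz et al. (2018) and Dong et al. (2019) studied linear solvers with a mismatched adjoint, which may fail to converge. Those recursions are linear, whereas AVM selects its updates by a margin test. Kowalczyk and Chapelle (2005) studied worse-than-chance generalization caused by the geometry of the data. In our examples, exact updates learn quickly.

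*Biased Gradients.* Wang et al. (2012) treated budget maintenance as a gradient error, as does the analysis of AVM. For smooth objectives under the Polyak–Łojasiewicz condition, Ajalloeian and Stich (2020) obtained an error floor quadratic in the bias. They also showed that a floor is unavoidable for an unrestricted biased oracle. The upper half of Theorem 8 is a routine analogue. Its lower half shows that AVM's own coverage can generate such a bias.

## 3. Problem Setting

Let $K(x,x')=k(\|x-x'\|^2)$ be a positive semi-definite kernel on $\mathbb R^d$, with $k$ decreasing and $k(0)=1$. Let $\Phi$ be its feature map, and write $\mathbf w(x)=\langle\mathbf w,\Phi(x)\rangle$. Labels are $\pm1$, and the loss is $l(\mathbf w;x,y)=\max\{0,1-y\mathbf w(x)\}$.

We use the hypersphere coverage of Le et al. (2016, Algorithm 3). With $r=\delta/2$, an incoming input is stored as a core point exactly when all earlier core points are at distance at least $r$ from it. The cell radius in feature space is

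$$\rho=\sqrt{2-2k(r^2)}.$$

Their parameter $\delta_\Phi$ lies between $\rho$ and $2\rho$.

In round $t$, a bit $Z_t$ decides whether to approximate. After the storage step, let $\hat x_t$ be the core point nearest to $x_t$ if $Z_t=1$, and let $\hat x_t=x_t$ otherwise. Starting from $\mathbf w_1=0$, AVM computes

$$\mathbf w_{t+1}=\frac{t-1}{t}\mathbf w_t+\frac{I_t}{\lambda t}\,y_t\Phi(\hat x_t),\qquad I_t=\mathbb I\{y_t\mathbf w_t(x_t)\le1\}.$$

As in kernel Pegasos (Shalev-Shwartz et al., 2011), the rescaling $\mathbf v_t=\lambda(t-1)\mathbf w_t$ gives

$$\mathbf v_{t+1}=\mathbf v_t+I_ty_t\Phi(\hat x_t),\qquad I_t=\mathbb I\{y_t\mathbf v_t(x_t)\le\lambda(t-1)\}.\tag{1}$$

We also use (1), with $\mathbf v_1=0$, to define the case $\lambda=0$. Round $t$ is an *update* if $I_t=1$, and a *mistake* if $y_t\mathbf v_t(x_t)\le0$. Every mistake is an update. Put $U_T=\sum_{t\le T}I_t$ and $\overline{\mathbf w}_T=T^{-1}\sum_{t\le T}\mathbf w_t$.

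The data have *margin* $\mu>0$ if some unit vector $\mathbf u$ satisfies $y\mathbf u(x)\ge\mu$ on all examples. A cell is *pure* if all examples in it share a label.

## 4. Upper Bound on the Number of Updates

**Theorem 1.** *Suppose that the stream has margin $\mu$ and that $\rho<2\mu$. For every $\lambda\ge0$, every choice of the bits $Z_t$ and every $T$,*

$$U_T\le\frac{1+2\lambda T}{2\mu^2}\,\Lambda(\rho/\mu).$$

In particular, take i.i.d. data and $\lambda=1/T$. An iterate chosen uniformly from the first $T$ then has expected classification error at most $3\Lambda(\rho/\mu)/(2\mu^2T)$. The cells need not shrink as the target error decreases.

The argument extends to inseparable data and to coverages fixed in advance.

**Corollary 2.** *Run (1) on any stream, with any points $\hat x_t$ satisfying $\|\Phi(x_t)-\Phi(\hat x_t)\|\le\rho$. Let $\mathbf u\ne0$ and $\beta>1$ satisfy $\beta\rho\|\mathbf u\|<2$. Put $d_t=\max\{l(\mathbf u;x_t,y_t),l(\mathbf u;\hat x_t,y_t)\}$. Then*

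$$U_T\le\frac{\beta^2}{2}\,\Lambda(\beta\rho\|\mathbf u\|)\left[(1+2\lambda T)\|\mathbf u\|^2+\frac1{\beta^2-1}\sum_{t\le T}d_t^2\right].$$

## 5. Lower Bounds

From now on $Z_t=1$ for all $t$, which is the setting Le et al. adopt for their benchmarks. The kernel is $K(x,x')=\exp(-\|x-x'\|^2/2)$. Any other Gaussian bandwidth reduces to this one by rescaling the inputs.

### 5.1 Below the Threshold

**Theorem 3.** *Fix $\kappa\in(0,2)$, $\eta\in(0,1)$ and $\tau\ge0$. Let $\mu$ be sufficiently small, let $\rho=\kappa\mu$, and put $M=(1-\eta)\Lambda(\kappa)/(2\mu^2)$. Each of the following occurs for data in $\mathbb R^3$ with margin $\mu$.*

*i) There is a stream of length at least $M$ on which every round is a mistake, for every $\lambda\ge0$.*

*ii) For every sufficiently large $T$ and $\lambda=\tau/T$, there is a stream with $U_T\ge(1+2\lambda T)M$.*

*iii) There are a finitely supported distribution, a horizon $T$ and a number $\lambda_0>0$ with the following property. For each $\lambda\in[0,\lambda_0]$, AVM makes at least $M$ mistakes on $T$ i.i.d. examples with probability at least $1-\eta$.*

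**Remark 4.** Thus neither term in Theorem 1 admits a smaller coefficient depending only on $\rho/\mu$. Independent sampling does not improve the first term. The distribution in iii) has very unequal masses.

### 5.2 At and Above the Threshold

**Theorem 5.** *Let $\mu$ be sufficiently small and $\rho=2\mu$. In dimension $O(\log(1/\mu))$, there is a stream with margin $\mu$ and $O(1/\mu)$ cells, all pure, on which AVM makes at least $2^{1/(100\mu)}$ consecutive mistakes for every $\lambda\ge0$.*

**Theorem 6.** *Fix $\kappa>2$, let $\mu$ be sufficiently small, and let $\rho=\kappa\mu$. For every $\eta\in(0,1)$, there is a finitely supported distribution with margin $\mu$, in a dimension depending on $\kappa,\mu,\eta$, such that:*

*i) all cells are pure, whatever the arrival order;*

*ii) for every $\lambda>0$, almost surely under i.i.d. sampling, both $\mathbf w_T$ and $\overline{\mathbf w}_T$ have classification error at least $1-\eta$ for all sufficiently large $T$.*

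**Remark 7.** Suppose that prediction and the margin test were also moved to $\hat x_t$. With pure cells, the stream $(\hat x_t,y_t)$ has margin $\mu$. Lemma 9 with $\rho=0$ would then give at most $(1+2\lambda T)/\mu^2$ updates, using the same core points. Theorems 5 and 6 therefore concern the update rule, and not a shortage of memory.

### 5.3 The Objective Gap

Let $f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\mathbb E\,l(\mathbf w;x,y)$, with minimizer $\mathbf w^*$.

**Theorem 8.** *Let $r,\lambda>0$. Under i.i.d. sampling from any distribution,*

$$\mathbb Ef(\overline{\mathbf w}_T)-f(\mathbf w^*)\le\frac{4(1+\ln T)}{\lambda T}+\frac{2\rho^2}{\lambda}.$$

*For some finitely supported distribution in a sufficiently high dimension, almost surely,*

$$\liminf_{T\to\infty}f(\overline{\mathbf w}_T)-f(\mathbf w^*)\ge e^{-2r^2}\frac{\rho^2}{2\lambda}.$$

For $r\le1$, the linear gap of Le et al. can therefore be made quadratic, and its order cannot be reduced further. This includes $\lambda\ll\rho^2$, where the output can be far worse than the zero predictor.

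## 6. Conclusion

With the Hinge loss and core points taken from the data, AVM tolerates every cell radius below twice the margin. For the Gaussian kernel and small margins, both this threshold and the factor $\Lambda(\rho/\mu)/2$ are asymptotically exact. Our example of error close to one uses many dimensions. We have not determined the largest limiting error in a fixed dimension.

## Appendix A. Proofs Regarding the Upper Bound

**Lemma 9.** *Let $b>0$ and $0\le\rho<2\mu$, and let $\mathbf u$ be a unit vector in a Hilbert space. Suppose that, for $j=1,\dots,n$,*

$$\langle\mathbf u,p_j\rangle\ge\mu,\qquad\langle\mathbf u,q_j\rangle\ge\mu,\qquad\|p_j-q_j\|\le\rho,$$

$$\langle q_1+\dots+q_{j-1}+\tfrac12q_j,\;p_j\rangle\le b.$$

*Then $n\le b\,\Lambda(\rho/\mu)/\mu^2$.*

**Proof.** Let $\perp$ denote projection onto the orthogonal complement of $\mathbf u$. Put $S_j=q_1+\dots+q_j$, $\bar S_j=(S_{j-1}+S_j)/2$ and $\zeta_j=\|S_j^\perp\|$. Since $\langle\mathbf u,\bar S_j\rangle\ge\mu(j-\frac12)$, we have $\langle\bar S_j^\perp,p_j\rangle\le b-\mu^2(j-\frac12)$. Therefore

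$$\zeta_j^2-\zeta_{j-1}^2=2\langle\bar S_j^\perp,q_j\rangle\le2b-\mu^2(2j-1)+\rho(\zeta_{j-1}+\zeta_j).\tag{2}$$

We first pass to continuous time without loss. Interpolate $\zeta$ linearly on $[0,n]$, fix $\varepsilon>0$, and define the continuously differentiable function

$$H(s)=\varepsilon^2+2bs-\mu^2s^2+2\rho\int_0^s\zeta .$$

Summing (2) gives $H-\zeta^2\ge\varepsilon^2$ at the integers. Between consecutive integers,

$$(H-\zeta^2)''=-2\left(\mu^2-\rho\zeta'+(\zeta')^2\right)<0,$$

because $\rho<2\mu$. By concavity, $H-\zeta^2\ge\varepsilon^2$ throughout $[0,n]$.

Regard $F=\sqrt H>0$ as a function of $X=\mu s-b/\mu$. Write $\rho/\mu=2\sin\phi$ with $0\le\phi<\pi/2$. With primes now denoting derivatives in $X$,

$$FF'=-X+2\zeta\sin\phi\le-X+2F\sin\phi.\tag{3}$$

We use the classical first integral of a planar linear focus. Let $\omega=X-F\sin\phi+iF\cos\phi$ and $\vartheta=\arg\omega\in(0,\pi)$. Then

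$$|\omega|^2=X^2-2XF\sin\phi+F^2,\qquad|\omega|^2\vartheta'=(XF'-F)\cos\phi.$$

It follows from (3) that

$$|\omega|^2\left(\ln|\omega|+\vartheta\tan\phi\right)'=X-2F\sin\phi+FF'\le0.$$

So $|\omega|e^{\vartheta\tan\phi}$ never exceeds its initial value, which is at most $(b/\mu+\varepsilon)e^{\pi\tan\phi}$. On the other hand,

$$X=|\omega|(\cos\vartheta+\tan\phi\sin\vartheta)\le|\omega|(1+\vartheta\tan\phi)\le|\omega|e^{\vartheta\tan\phi}.$$

Take $s=n$ and let $\varepsilon\to0$. This gives $\mu n-b/\mu\le(b/\mu)e^{\pi\tan\phi}$, where $\tan\phi=\rho/\sqrt{4\mu^2-\rho^2}$. ∎

**Proof of Theorem 1.** Examples with opposite labels are at feature distance at least $2\mu>\rho$. Hence $\hat x_t$ is an input of the stream with label $y_t$. Apply Lemma 9 to the update rounds, with $p=y_t\Phi(x_t)$ and $q=y_t\Phi(\hat x_t)$. By (1) and $K\le1$, we may take $b=\lambda T+\frac12$. ∎

**Proof of Corollary 2.** If all $d_t$ vanish, apply Lemma 9 as above with margin $1/(\beta\|\mathbf u\|)$. Otherwise put

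$$C^2=\frac{\sum_td_t^2}{(\beta^2-1)\|\mathbf u\|^2},$$

and adjoin new orthonormal vectors $\mathbf e_t$ to the feature space. Add $C\mathbf e_t$ to both $p$ and $q$ in round $t$. This changes neither $p-q$ nor the inner products between different rounds.

The vector $\mathbf u+C^{-1}\sum_td_t\mathbf e_t$ has norm $\beta\|\mathbf u\|$, and its inner product with each new $p$ and $q$ is at least one. Apply Lemma 9 with $\mu=1/(\beta\|\mathbf u\|)$ and $b=\lambda T+(1+C^2)/2$. ∎

## Appendix B. Proofs Regarding Tightness

We use two facts about the Gaussian kernel. First, $\rho^2=2-2e^{-r^2/2}$, so $\rho<r$ and $r=\rho(1+\rho^2/8+O(\rho^4))$. Second, for every unit vector $g\in\mathbb R^d$, the function

$$\mathbf u_g(x)=\langle g,x\rangle e^{-\|x\|^2/2}\tag{4}$$

has norm one in feature space, being the derivative of $\Phi$ at the origin in direction $g$. We certify margins by (4), with $g$ the first coordinate vector.

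### B.1 A Polygonal Spiral

For $\sigma\in(0,\kappa)$, $R>0$ and $J\ge2$, set $h=2R/(J-1)$ and

$$\xi_j=R-(j-1)h,\qquad P_j=(1,\xi_j),\qquad Q_j=(1,\xi_j+\sigma),\qquad1\le j\le J.$$

Then $\langle P_j,Q_j\rangle=\psi(\xi_j)$, where $\psi(\xi)=1+\sigma\xi+\xi^2\ge1-\sigma^2/4>0$. Define $V_0=0$ and $V_j=V_{j-1}+m_jQ_j$, with $m_j$ determined by $\langle V_j,P_j\rangle=\frac12$. Put $m=\sum_jm_j$.

**Lemma 10.** *The parameters can be chosen so that $m>(1-\eta)\Lambda(\kappa)/2$ and, for all admissible indices:*

*a) $m_j>0$, $\langle P_j,Q_{j+1}\rangle>0$ and $4+\|Q_{j+1}\|^2-\|Q_j\|^2>0$;*

*b) $0\le\langle V_{j-1},P_j\rangle<\frac12$ and $\langle V_{j-1},Q_j\rangle\ge0$;*

*c) $\langle V_j,P_i\rangle>\frac12$ for $i<j$, and $\langle V_j,Q_i\rangle>\frac12$ for $i\le j$.*

**Proof.** For $j\ge1$, write $V_j=(\frac12-\xi_jz_j,z_j)$. Then $m_1=1/(2\psi(R))$ and $z_1=(R+\sigma)m_1$. For $j\ge2$,

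$$m_j=\frac{hz_{j-1}}{\psi(\xi_j)},\qquad z_j=z_{j-1}\left(1+h\,\frac{\xi_j+\sigma}{\psi(\xi_j)}\right).$$

Fix $\sigma$ and $R$. For large $J$, the $z_j$ are positive and bounded uniformly in $J$. Properties a) to c) then follow from $h\to0$ and the identities

$$\langle V_j,P_i\rangle=\tfrac12+(j-i)hz_j,\qquad\langle V_j,Q_i\rangle=\langle V_j,P_i\rangle+\sigma z_j.$$

The number $m$ is the first coordinate of $V_J$. So, as $J\to\infty$,

$$m=\tfrac12+Rz_J\longrightarrow\tfrac12+Rz_1\exp\int_{-R}^R\frac{\xi+\sigma}{\psi(\xi)}\,d\xi.$$

As $R\to\infty$, we have $Rz_1\to\frac12$, and the integral tends to $\pi\sigma/\sqrt{4-\sigma^2}$. Choose $\sigma$ close to $\kappa$, then $R$ large, and then $J$ large. ∎

### B.2 The Data Set

Fix this polygon. Implied constants in B.2 and B.3 may depend on it and on $\tau$, but not on $\mu$. Put $\epsilon=\mu+\mu^2$. At each *level* $j$ and for each label $y$, place a *probe* and a *prototype*,

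$$x_j^y=\epsilon(yP_j,2j),\qquad c_j^y=\epsilon(yQ_j,2j),$$

both with label $y$. Add an *anchor* $x_0=(\sqrt{2\ln2},0,0)$ with label $+1$.

By (4), these points have margin $\epsilon(1-O(\epsilon^2))\ge\mu$. For small $\mu$ we have $\sigma\epsilon<r<2\epsilon$, so the only pairs at distance less than $r$ are the pairs $\{x_j^y,c_j^y\}$. If each prototype arrives before its probe, then the core points are the anchor and the prototypes. An update on either $x_j^y$ or $c_j^y$ then adds $y\Phi(c_j^y)$.

Consider a state

$$\mathbf v=\Phi(x_0)+\sum_{s=1}^ny_s\Phi(c_{j_s}^{y_s}),$$

where $n=O(\epsilon^{-2})$ and the labels alternate $-,+,-,\dots$. Call the next label in this alternation *due*. Define

$$\Theta=\epsilon^2\sum_sQ_{j_s},\qquad D_j=-\frac{\epsilon^2}2\sum_sy_s\left(\|Q_{j_s}\|^2+4(j-j_s)^2\right).$$

Let $x=\epsilon(yW,2j)$ with $W\in\{P_j,Q_j\}$. Then $K(x,x_0)=\frac12+O(\epsilon)$, and $K(x,c)=1-\frac12\|x-c\|^2+O(\epsilon^4)$ for every prototype $c$. Summing gives

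$$y\mathbf v(x)=\mp\tfrac12+\langle\Theta,W\rangle+yD_j+O(\epsilon),\tag{5}$$

with the minus sign exactly when $y$ is due.

Also $K(x_0,c_j^y)=\frac12(1+y\epsilon\sqrt{2\ln2}+O(\epsilon^2))$, so $yK(x_0,c_j^y)\ge y/2$. Hence $\mathbf v(x_0)\ge\frac12$, and the anchor is correctly classified in every such state.

### B.3 Proof of Theorem 3

Fix $\theta\in(0,1)$ with $\theta m>(1-\eta)\Lambda(\kappa)/2$.

**i)** Present the anchor and then $c_1^-,c_1^+,\dots,c_J^-,c_J^+$. Next, for $j=1,\dots,J$, present a block of $\lfloor\theta m_j/(2\epsilon^2)\rfloor$ copies of the pair $x_j^-,x_j^+$.

The first round is a mistake. Suppose that all rounds so far were mistakes. Then (5) applies, the current label is due, and $D_j=O(\epsilon^2)$ because completed pairs cancel. While the prototypes arrive, $\Theta=O(\epsilon^2)$. During block $j$, the vector $\Theta$ is within $O(\epsilon^2)$ of the segment $\theta[V_{j-1},V_j]$. In both cases the current example satisfies

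$$y\mathbf v(x)\le-\tfrac12+\tfrac\theta2+O(\epsilon)<0.$$

So every round is a mistake. The stream has length $\theta m\epsilon^{-2}+O(1)\ge M$.

**ii)** Replace $m_j$ by $(1+2\tau)m_j$ in the block lengths. Between the prototypes and the blocks, insert copies of a positive example $x_\infty$ until the total length is $T$. Place $x_\infty$ so far away that its kernel values with the other points, and $|\mathbf u_g(x_\infty)|$, are at most $\epsilon^4$. The vector $\mathbf u_g+2\mu\Phi(x_\infty)$ has norm $1+O(\mu^2)$, and its normalization certifies margin $\mu$.

The point $x_\infty$ triggers at most $\tau+2$ updates, so (5) remains valid. For large $T$, the threshold $\lambda(t-1)$ is at least $\theta\tau$ throughout the blocks. Inductively, each example in the blocks has

$$y\mathbf v(x)\le-\tfrac12+\tfrac\theta2(1+2\tau)+O(\epsilon)<\theta\tau.$$

All these rounds are therefore updates, and there are at least $(1+2\tau)M$ of them.

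**iii)** List the anchor first and then the levels in increasing order, with prototypes before probes within each level. The *priority run* uses $\lambda=0$ and always presents the first point in the list that is either unseen or misclassified. Each prototype arrives before its probe, and each update is triggered by the first misclassified point in the list. We show that this run follows the polygon, and then reproduce it by i.i.d. sampling.

Let $C_0\epsilon$ bound the error in (5) for $n\epsilon^2\le m+1$. Since $n\epsilon^2$ is the first coordinate of $\Theta$, this covers all states within $O(\epsilon)$ of the polygon. Group the updates after the anchor into consecutive pairs. A state at the end of a pair is *ready for level $j$* if:

- the labels have alternated so far;
- $\Theta=V_{j-1}+O(\epsilon)$, and $D_i=O(\epsilon)$ for all $i$;
- $\langle\Theta,P_{j-1}\rangle\ge\frac12+|D_{j-1}|+2C_0\epsilon$, when $j>1$.

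The state just after the anchor is ready for level 1. Given a state ready for level $j$, choose a constant $C\ge3C_0$ with $|D_j|\le C\epsilon$. The constants may grow with $j$, but there are only $J$ levels.

*Along an edge.* We claim that, while $\langle\Theta,P_j\rangle\le\frac12-2C\epsilon$ at the start of a pair, both its updates have level $j$ and the due label. As long as the claim holds, $\Theta$ stays within $O(\epsilon)$ of $[V_{j-1},V_j]$, and completed pairs leave every $D_i$ unchanged. Equation (5) then shows the following.

- The probes of level $j-1$ remain correct, since $\langle\Theta,P_{j-1}\rangle$ increases by a).
- All other points below level $j$ are correct by c).
- The points of level $j$ whose label is not due are correct by b) and c).
- The due probe of level $j$ has $y\mathbf v(x)\le(-2C+C+C_0)\epsilon+O(\epsilon^2)<0$.

This proves the claim by induction. Since $\langle P_j,Q_j\rangle>0$, this stage ends with $\Theta=V_j+O(\epsilon)$.

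*Around a vertex.* If $j<J$, continue until $\langle\Theta,P_j\rangle\ge\frac12+2C\epsilon$ at the end of a pair. We claim that each update in this stage has the due label and level $j$ or $j+1$. By a), each such update raises $\langle\Theta,P_j\rangle$ by at least a constant times $\epsilon^2$. So there are $O(1/\epsilon)$ of them, during which $\Theta=V_j+O(\epsilon)$ and all $D_i=O(\epsilon)$.

By (5) and c), the only point up to level $j$ that can then be wrong is the due probe of level $j$. By b), the due probe of level $j+1$ is wrong, and the points of that level with the other label are correct. This proves the claim by induction.

Next we check that $|D_j|\le C\epsilon$ after every pair. A pair within one level leaves $D_j$ unchanged. A pair with label $y$ at level $j$ and label $-y$ at level $j+1$ raises $yD_j$ by

$$\frac{\epsilon^2}{2}\left(4+\|Q_{j+1}\|^2-\|Q_j\|^2\right)>0.$$

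Such a pair occurs only if $x_j^y$ was wrong when due and $x_j^{-y}$ was correct when due. Subtracting these two instances of (5) gives $yD_j\le C_0\epsilon+O(\epsilon^2)$. The new value of $yD_j$ therefore still lies in $[-C\epsilon,C\epsilon]$. Consequently, this stage ends in a state ready for level $j+1$.

After the last edge, the priority run has made $(m-O(\epsilon))\epsilon^{-2}\ge M$ mistakes. Stop it there, and let $L$ be its number of presentations.

*Independent sampling.* Give the $i$-th point in the list a probability proportional to $\alpha^i$, where $\alpha=\eta/(2L)$. First take $\lambda=0$. Call a draw *effective* if the point is unseen or misclassified. Other draws change neither $\mathbf v$ nor the core set.

Given the past, the next effective draw is the first eligible point in the list with probability at least $1-\alpha$. The first $L$ effective draws therefore reproduce the priority run with probability at least $1-\eta/2$. For some finite $T$, they do so within $T$ rounds with probability at least $1-\eta$.

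Finally, choose $\lambda_0>0$ so that $\lambda_0T$ is below every positive value of $y\mathbf v(x)$, over the finitely many data points and states of the priority run. On the event just described, every $\lambda\le\lambda_0$ produces the same decisions in (1) until the run is complete. ∎

### B.4 Proof of Theorem 5

Here all implied constants are absolute. Put

$$\epsilon=\mu(1+11\mu^2),\qquad\beta=5\mu,\qquad\sigma=2-\beta^2,\qquad J=\lfloor1/(20\beta)\rfloor.$$

For $1\le j\le J$, let $\xi_j=-1+\beta-20j\beta^2\in[-1,-1+\beta]$, and set $P_j=(1,\xi_j)$ and $Q_j=(1,\xi_j+\sigma)$. When $\beta\le\frac12$,

$$\langle P_j,Q_j\rangle=(1+\xi_j)^2-\beta^2\xi_j\le2\beta^2,\qquad\langle P_j,Q_i\rangle\le-8\beta^2\quad(i<j).\tag{6}$$

Choose vectors $g_1,\dots,g_J$ of norm at most 4 with pairwise distances at least 2. A volume comparison provides them in dimension $\lceil\log_2J\rceil$. Set $x_j^y=\epsilon(yP_j,g_j)$ and $c_j^y=\epsilon(yQ_j,g_j)$, and use the same anchor, padded with zeros.

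By (4), the margin is at least $\epsilon e^{-10\epsilon^2}\ge\mu$. Since $r=2\mu(1+\mu^2/2+O(\mu^4))$, we again have $\sigma\epsilon<r<2\epsilon$. The cells are thus as in B.2, and there are $2J+1$ of them.

Present the anchor and all prototype pairs. Then, for $j=1,\dots,J$, present $2^j$ copies of the pair $x_j^-,x_j^+$. Suppose that all earlier rounds were mistakes, and let the current example be $x=\epsilon(yW,g_j)$.

The anchor and the unfinished pair, if any, together contribute $-\frac12+O(\epsilon)$ to $y\mathbf v(x)$. A completed pair of level $i$ contributes exactly

$$2e^{-\epsilon^2(\|W\|^2+\|Q_i\|^2+\|g_i-g_j\|^2)/2}\sinh\left(\epsilon^2\langle W,Q_i\rangle\right)=2\epsilon^2\langle W,Q_i\rangle\left(1+O(\epsilon^2)\right).$$

The prototype pairs therefore contribute $O(J\epsilon^2)=O(\epsilon)$ in total. During block 1, the probe pairs contribute $O(\epsilon^2)$. During block $j\ge2$, by (6), they contribute at most

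$$2\epsilon^2\beta^2\left[2\cdot2^j(1+O(\epsilon^2))-8\cdot2^{j-1}(1-O(\epsilon^2))\right]<0.$$

Hence every round is a mistake. The stream has length at least $2^{J+1}\ge2^{1/(100\mu)}$. ∎

## Appendix C. Proofs Regarding Failure Above the Threshold

### C.1 Forcing the Core Points

Let $P,Q\in\mathbb R^2$ satisfy $\langle P,Q\rangle<0$ and $\|P-Q\|<r$. Choose $a<r/\sqrt2$, and put $b=\sqrt{r^2-a^2}>a$. Take $a$ so close to $r/\sqrt2$ that

$$2a^2+4\|P\|^2\ge r^2,\qquad\|P-Q\|^2+(b-a)^2<2a^2.$$

Take $2N$ indices $i$ with labels $y^i$, half of each sign. With $\mathbf e_i$ the standard basis of $\mathbb R^{2N}$, define probes and prototypes

$$x^i=(y^iP,a\mathbf e_i),\qquad c^i=(y^iQ,b\mathbf e_i),$$

both with label $y^i$. Each probe has probability $(1-\eta)/(2N)$, and each prototype has probability $\eta/(2N)$.

Only two kinds of pairs are at distance less than $r$. Probes with the same label are at distance $\sqrt2a$, and each pair $\{x^i,c^i\}$ is closer still. In every arrival order, it follows that:

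- all cells are pure;
- at most one probe of each label is ever stored;
- once $c^i$ has appeared, exactly one of $x^i,c^i$ is stored, and this point $\hat c^i$ is the nearest core point to both.

Thus $\hat c^i=c^i$ for all but at most two indices, even though the prototypes are rare.

**Lemma 11.** *Let $\eta$ be sufficiently small and then $N$ sufficiently large, independently of $\lambda$. Let $S_y(t)$ count the updates with label $y$ before round $t$. For every $\lambda>0$, almost surely,*

$$\liminf_t\frac{S_y(t)}t\ge\frac{1-\eta}2\quad\text{for both }y,\qquad\limsup_ty^i\mathbf w_t(x^i)<0\quad\text{for all }i.$$

**Proof.** Let $n_i(t)$ count the updates triggered by $x^i$ or $c^i$ before round $t$. Let $\nu_i(t)$ be the conditional probability of such an update in round $t$, given the past. Almost surely every point appears, and the strong law for bounded martingale differences gives

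$$n_i(t)=\sum_{s<t}\nu_i(s)+o(t).\tag{7}$$

Fix such a sample path. Terms $O(1)$ and $o(t)$ may depend on it. We have $\mathbf v_t=\sum_in_i(t)y^i\Phi(\hat c^i)+O(1)$.

We use the following *drift principle*. Let $Y_t$ be a linear combination of $t$ and the $n_i(t)$. Its drift is the same combination of $1$ and the $\nu_i(t)$. If the drift is nonpositive at all large times at which $Y_t$ exceeds some constant, then $\limsup Y_t/t\le0$. To see this, apply (7) between $t$ and the last earlier time at which $Y$ was at most that constant, or a fixed large starting time if that is later.

*Step 1: no index dominates its class.* The kernel factorizes over the two blocks of coordinates. For $\alpha,\alpha'\in\{a,b\}$, its factor at $\alpha\mathbf e_i,\alpha'\mathbf e_j$ is $e^{-(\alpha^2+\alpha'^2)/2}$, multiplied by $e^{\alpha\alpha'}$ when $i=j$. Hence, for $z\in\{x^i,c^i\}$,

$$y^i\mathbf v_t(z)=G_t+\chi_z\,n_i(t)+O(1).$$

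Here $G_t$ depends on $z$ only through its label and whether it is a probe or a prototype. The coefficient satisfies $\chi\le\chi_z\le1$, where $\chi=e^{-r^2/2}(1-e^{-a^2})$.

Let $i$ and $j$ have the same label. When $\chi n_i-n_j$ exceeds a constant, the signed score of $x^j$ is at most that of $x^i$, and likewise for the prototypes. Then $\nu_j\ge\nu_i\ge\chi\nu_i$. The drift principle gives $\chi n_i\le n_j+o(t)$. Averaging over $j$ yields

$$n_i(t)\le\frac{S_{y^i}(t)}{\chi N}+o(t).\tag{8}$$

*Step 2: the opposite class has more influence.* Put

$$k_+=e^{-(r^2+\|P-Q\|^2)/2},\qquad k_-=e^{-(r^2+\|P+Q\|^2)/2}.$$

Since $\langle P,Q\rangle<0$, we have $k_+<k_-$. Apart from at most three indices $j$, the value $K(x^i,\hat c^j)$ equals $k_+$ if $y^j=y^i$ and $k_-$ otherwise. By (8), every probe $x$ of label $y$ satisfies

$$y\mathbf v_t(x)\le AS_y(t)-BS_{-y}(t)+o(t),\tag{9}$$

where $A=k_++3/(\chi N)$ and $B=k_--3/(\chi N)$. Choose $\eta$ small and $N$ large enough that $A<(1-\eta)B$.

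*Step 3: the updates do not become rare.* Let $s=\min_y\liminf_tS_y(t)/t$, and suppose that $s<(1-\eta)/2$. Since $A<B$ and $\lambda>0$, there is $s'\in(s,(1-\eta)/2)$ with $As'-Bs<\lambda$.

For large $t$, if $S_y(t)<s't$, then (9) and (1) show that every probe of label $y$ would trigger an update. The drift of $S_y$ is then at least $(1-\eta)/2>s'$. Applying the drift principle to $s't-S_y(t)$ gives $\liminf S_y(t)/t\ge s'$ for both labels, a contradiction. This proves the first assertion.

The law of large numbers also gives $\limsup S_y(t)/t\le\frac12$. Hence (9) yields

$$\limsup_ty^i\mathbf w_t(x^i)\le\frac{A-(1-\eta)B}{2\lambda}<0.\qquad∎$$

### C.2 Proof of Theorem 6

Fix $\sigma\in(2,\kappa)$, put $\epsilon=\mu+\mu^2$, and take $P=\epsilon(1,-\sigma/2)$ and $Q=\epsilon(1,\sigma/2)$. Then $\langle P,Q\rangle<0$, and $\|P-Q\|=\sigma\epsilon<\rho<r$ for small $\mu$.

Every point in C.1 has first coordinate $y\epsilon$ and norm $O(\mu)$, uniformly in $N$. So (4) certifies margin $\mu$. Purity was shown in C.1.

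Decrease $\eta$ if necessary and apply Lemma 11. Its negative upper limits pass to averages. Eventually both $\mathbf w_T$ and $\overline{\mathbf w}_T$ misclassify every probe, and the probes have total mass $1-\eta$. ∎

### C.3 Proof of Theorem 8

By (1), $\|\mathbf w_t\|\le1/\lambda$. The update direction $\lambda\mathbf w_t-I_ty_t\Phi(\hat x_t)$ therefore has norm at most 2. It differs from an unbiased stochastic subgradient of $f$ by at most $\rho$.

Put $\Delta_t=\|\mathbf w_t-\mathbf w^*\|$. Expanding $\Delta_{t+1}^2$ and using strong convexity, as in Le et al. (2016), gives

$$\mathbb Ef(\mathbf w_t)-f(\mathbf w^*)\le\frac\lambda2\,\mathbb E\left[(t-1)\Delta_t^2-t\Delta_{t+1}^2\right]+\frac2{\lambda t}+\rho\,\mathbb E\Delta_t.$$

Strong convexity also gives

$$\rho\Delta_t\le\frac{\rho^2}\lambda+\frac\lambda4\Delta_t^2\le\frac{\rho^2}\lambda+\frac12\left(f(\mathbf w_t)-f(\mathbf w^*)\right).$$

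Absorb the last term on the left, sum over $t$, and apply Jensen's inequality. This proves the upper bound.

For the lower bound, take $Q$ with $\rho<\|Q\|<r$. Let $P$ be a negative multiple of $Q$, small enough that $\|P-Q\|<r$. Use the distribution of C.1, and take $g=(Q/\|Q\|,0)$ in (4). Then $y^i\mathbf u_g(c^i)\ge\|Q\|e^{-r^2}$ for all $i$.

The indices with $\hat c^i\ne c^i$ account for at most a fraction $1/N+o(1)$ of the rounds, and $|\mathbf u_g|\le1$. Lemma 11 therefore gives

$$\liminf_T\lambda\|\overline{\mathbf w}_T\|\ge\liminf_T\lambda\langle\mathbf u_g,\overline{\mathbf w}_T\rangle\ge(1-\eta)\|Q\|e^{-r^2}-\frac2N.$$

Eventually $\overline{\mathbf w}_T$ misclassifies all probes, so its expected Hinge loss is at least $1-\eta$. Also $f(\mathbf w^*)\le f(0)=1$. For large $N$ we obtain

$$\liminf_Tf(\overline{\mathbf w}_T)-f(\mathbf w^*)\ge\frac1{2\lambda}\left((1-\eta)\|Q\|e^{-r^2}-\frac2N\right)^2-\eta.$$

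Since $\|Q\|>\rho$, the right side is at least $e^{-2r^2}\rho^2/(2\lambda)$ when $\eta$ is small and $N$ is large. ∎
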